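# The Boundary of Learnability for Description Logics with Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The description logic CoreClassic is hard to learn in general, and is known to be learnable when the examples have few paths. We determine the boundary of learnability for every vocabulary-independent restriction on how attributes behave. Let $\mathcal W$ be an arbitrary set of finite structures with functional attributes, and let the examples be partial descriptions of these structures, in any vocabulary and with any primitive classes. We show that CoreClassic can be learned from positive examples of this kind if and only if every constraint that fails in an example can be separated from those that hold by a polynomial of bounded degree over a prime field of bounded size. When this condition holds, one linear-algebraic algorithm learns in polynomial time. When it fails, no learner has a polynomial mistake bound, however long it runs. If juntas are hard to learn, the same condition characterizes polynomial predictability from positive and negative examples. The classification also applies to every finite or infinite constraint language over a finite domain that is closed under negation.

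**Keywords:** Pac-learning, mistake bounds, description logics, dichotomy theorems, low-degree polynomials

## 1. Introduction

### 1.1. Motivation and prior work

Cohen and Hirsh (1994) set out to locate the boundary of learnability for description logics. They studied CoreClassic, whose concepts assert that a chain of attributes leads into a primitive class, or that two chains lead to the same individual. They proved that the full language is not pac-learnable unless RP = NP. They also proved that computing least common subsumers is an efficient learning method when the examples have polynomially many paths.

Later work strengthened the negative side. Cohen (1998) showed that under cryptographic assumptions the language is hard to learn with any representation of hypotheses. Frazier and Pitt (1996) showed that it becomes learnable if membership queries are allowed.

These results leave the boundary itself undetermined. In an application, examples describe individuals in some family of worlds, and it is the structure of those worlds that makes learning easy or hard. We would like to know which families permit learning, and which algorithms are needed. Further prior work is discussed in Section 8.

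### 1.2. Contributions of the paper

We answer both questions for every family of finite worlds. The worlds may have unbounded size, may contain cycles, and need not satisfy any algebraic law. The family need not even be decidable. We require only that an example may use any vocabulary, may assign primitive classes freely, and may omit information.

Sections 2 and 3 define the learning models and a parameter of an example that we call its *degree*. Section 4 shows that learning is impossible if the examples can express long disjunctions cheaply. It also shows that counting modulo two different primes can supply such disjunctions. Section 5 gives an algorithm that learns all of CoreClassic from positive examples of bounded degree, independently of the size of the vocabulary.

The main result, Theorem 4 of Section 7, is that nothing lies between these two cases. Its proof rests on a structure theorem, proved in Section 6, that extracts a finite nilpotent group from the mere absence of long disjunctions.

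The boundary is far from the one suggested by counting paths. The examples in Cohen and Hirsh's first hardness construction are on the easy side. So are cyclic examples of unbounded size whose least common subsumers grow exponentially. A counter modulo $m$ is on the easy side exactly when $m$ is a prime power.

## 2. Models of learnability

Fix a class $\mathcal K$ of possible examples. We use $n_t$ for a bound on the size of the target concept, and $n_e$ for a bound on the size of the examples. The learner is given $n_t$.

### 2.1. Mistake-bounded prediction

A deterministic learner reads positive examples from $\mathcal K$ one at a time. It maintains a hypothesis, which may be any procedure for classifying examples. No hypothesis may accept a negative example in $\mathcal K$. A *mistake* occurs when the current hypothesis rejects the next example.

A language is *mb-predictable from* $\mathcal K$ if some learner makes a number of mistakes polynomial in $n_t$ and $n_e$. It is *efficiently* mb-predictable if hypotheses can also be updated and evaluated in polynomial time. This is the one-sided model of Cohen and Hirsh, without the requirement that hypotheses belong to the language.

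### 2.2. Polynomial predictability

A language is *polynomially predictable from* $\mathcal K$ if it is pac-learnable from labeled examples, under every distribution on $\mathcal K$, using arbitrary polynomial-time hypotheses (Pitt & Warmuth, 1990). Efficient mb-predictability implies polynomial predictability (Angluin, 1988).

Our negative results for this second model, and only those, use an assumption. A *$k$-junta* is a function $\{0,1\}^n\to\{0,1\}$ that depends on at most $k$ variables.

**Junta hypothesis.** There is a $\gamma>0$ such that, for all sufficiently large fixed $k$, no algorithm running in time $O(n^{\gamma k})$ predicts $k$-juntas under all distributions with error and failure probability $1/10$.[1]

## 3. The CoreClassic description logic

### 3.1. Concept graphs and atoms

A *concept graph* is a finite directed graph with a root from which every vertex is reachable. Vertices are labeled with sets of primitive symbols. Edges are labeled with attribute symbols, and the edges leaving a vertex have distinct labels. The size of the graph is the number of edges plus the number of occurrences of primitives.

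Targets and examples are both concept graphs. An example $G$ is *positive* for a target $C$ if some map from $C$ to $G$ preserves the root, the labeled edges, and the primitives. This is the subsumption test of Cohen and Hirsh (1994, Theorem 2).[2]

A *chain* is a string of attribute symbols. An *atom* is an assertion of one of two kinds.

- (**ALL** $u$ $\pi$) holds in $G$ if the chain $u$ can be followed from the root and ends at a vertex labeled $\pi$.
- (**SAME-AS** $u$ $v$) holds in $G$ if both chains can be followed from the root and end at the same vertex.

Every conjunction of atoms is equivalent to a concept graph. Conversely, a target of size $n_t$ is equivalent to a conjunction of atoms whose chains have length at most $n_t$. To see this, fix a spanning tree and write one atom for each edge and each occurrence of a primitive (Cohen & Hirsh, 1994, Theorem 1).

The *form* of an atom consists of its kind, the lengths of its chains, and its primitive if it has one. We identify the atoms of one form over an alphabet $\Sigma$ with the points of $\Sigma^\ell$, where $\ell$ is the total length of the chains.

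### 3.2. Worlds and their descriptions

Let $h$ map a finite set of attribute symbols to attribute symbols. The *renaming* of $G$ by $h$ has an $a$-edge wherever $G$ has an $h(a)$-edge. The map need not be injective, so several attributes may happen to agree in an example. Here and below, vertices that become unreachable are discarded.

**Definition.** A *world* is a finite set with a root and a finite nonempty family of total functions on the set, viewed as a graph with labeled edges. For a set $\mathcal W$ of worlds, a *$\mathcal W$-example* is obtained from a member of $\mathcal W$ by renaming, deleting any edges, and labeling the vertices with any primitives.

### 3.3. Degree

Let $X=\Gamma_1\times\dots\times\Gamma_\ell$ be a product of finite sets. A function from $X$ to an abelian group has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. We write $[\,\cdot\,]$ for the 0/1 value of a statement, and $\deg_p f$ for the degree of a 0/1-valued function regarded as a function into $\mathbb F_p$. For a bit vector $y$, the number of ones is $|y|$.

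Fix a base point $x\in X$. Let $\operatorname{supp} z=\{t:z_t\ne x_t\}$, and let $z^S$ be $z$ with the coordinates in $S$ reset to those of $x$. Put
$$\Delta_Tg(z)=\sum_{S\subseteq T}(-1)^{|S|}g(z^S).$$
Möbius inversion gives
$$g(w)=\sum_z\Delta_{\operatorname{supp}z}\,g(z)\,[w\text{ agrees with }z\text{ on }\operatorname{supp}z].$$
Consequently
$$\deg g\le d\iff \Delta_Tg(z)=0\text{ whenever }T\subseteq\operatorname{supp}z\text{ and }|T|=d+1.\tag{1}$$

**Definition.** Let $w\in\Sigma^\ell$ be an atom that fails in $G$. A *$d$-certificate* for $w$ is a function $\Sigma^\ell\to\mathbb F_p$ of degree at most $d$, for some prime $p\le d$, that is nonzero at $w$ and zero at every atom of the same form that holds in $G$. The graph $G$ has *degree at most $d$* if, over every finite alphabet, every atom that fails in $G$ has a $d$-certificate.

Different atoms may use different primes. The learner will be told neither the certificates nor the world from which an example came.

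## 4. A negative result

### 4.1. Cheap disjunctions

**Definition.** A *$(k,c)$-gadget* in $G$, where $c\ge1$, is a family of atoms $z(y)=z_1(y)\cdots z_\ell(y)$ of one form, indexed by $y\in\{0,1\}^k$, with two properties. Each symbol $z_t(y)$ depends on at most $c$ bits of $y$. The atom $z(y)$ holds in $G$ exactly when $y\neq0$.

A class *has cheap disjunctions* if its members contain gadgets with $k/c$ arbitrarily large.

**THEOREM 1** *Let $\mathcal K$ be closed under renaming and have cheap disjunctions. Then CoreClassic is not mb-predictable from $\mathcal K$. Under the junta hypothesis, it is not polynomially predictable from $\mathcal K$.*

**Proof:** Fix a $(k,c)$-gadget in some $G\in\mathcal K$, and let $S_t$ be the set of bits on which $z_t$ depends. Take Boolean variables $x_1,\dots,x_n$. Introduce a symbol $(t,\lambda)$ for each position $t$ and each tuple $\lambda$ of literals indexed by $S_t$.

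For $x\in\{0,1\}^n$, let $G_x$ be the renaming of $G$ that sends $(t,\lambda)$ to $z_t$ evaluated at the truth values of $\lambda$. Its size is $O(n^c)$. For a clause with literals $\lambda=(\lambda_1,\dots,\lambda_k)$, take the atom whose $t$-th symbol is $(t,\lambda|_{S_t})$. This atom holds in $G_x$ exactly when $x$ satisfies the clause. Its size does not depend on $n$, and we take that size as $n_t$.

Present the examples $G_x$ for all $x$ with exactly $k$ zeros. They are all positive for the empty conjunction. However, the disjunction of the variables that are zero in $x$ rejects $G_x$ and accepts all the others. Since that clause might be the target, the learner must reject $G_x$ when it arrives. It therefore makes $\binom nk$ mistakes with $n_t=O(1)$ and $n_e=O(n^c)$. As $k/c$ is unbounded, no polynomial bounds the number of mistakes.

Every $k$-junta is a conjunction of at most $2^k$ clauses of length $k$. A polynomial-time predictor thus learns $k$-juntas in time $O(n^{Cc})$, where $C$ depends only on the predictor. For large $k/c$ this contradicts the junta hypothesis. ■

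### 4.2. Counting modulo two primes

Barrington, Beigel, and Rudich (1994) showed that the nonzero points of the cube can be covered by two sets that have low degree over two different fields. An equality constraint behaves like an exclusive or, so we will need the two sets to be disjoint.

**LEMMA 1** *For distinct primes $p,q$ and $\varepsilon>0$, there are $k\geq 1$ and a partition of $\{0,1\}^k\setminus\{0\}$ into sets $A,B$ with $\deg_p 1_A\le\varepsilon k$ and $\deg_q1_B\le\varepsilon k$.*

**Proof:** Take an integer $s$, put $t=s^2$, and choose a multiple $e$ of $s$ with $p^e\ge q^t$. Let $m=se$ and $k=mn$. Divide $x\in\{0,1\}^k$ into blocks $x^1,\dots,x^m$ of length $n$.

Let $P$ and $R$ be the least powers of $p$ and $q$ that exceed $\sqrt n$. Following Barrington, Beigel, and Rudich, put
$$a_j=\big[\,|x^j|\not\equiv0 \bmod P\,\big],\qquad b_j=\big[\,|x^j|\not\equiv0\bmod R\,\big].$$
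Lucas's theorem gives $\deg_pa_j<P$ and $\deg_qb_j<R$. Since $PR>n$, we have $x=0$ exactly when $a=b=0$.

Divide the blocks into $t$ equal groups. Let $\alpha_i$ be the disjunction of the $a_j$ in the $i$-th group, and regard $\alpha$ as a vector in $\mathbb F_q^t$. Identify $\mathbb F_p^m$ linearly with the polynomials of degree less than $s$ over $\mathbb F_{p^e}$, and let $\beta$ be the polynomial corresponding to $b$. Choose distinct elements $\xi_c\in\mathbb F_{p^e}$ for $c\in\mathbb F_q^t$. Define
$$U=\sum_{c\in\mathbb F_q^t}[\beta(\xi_c)=0]\,\big([c\cdot\alpha=0]-[c\cdot\alpha=1]\big)\in\mathbb F_p,$$
and put $u=[U\neq0]$ and $v=u\cdot[b\ne0]$.

If $b=0$, then $U=q^t[\alpha=0]$, because $c\cdot\alpha$ is equidistributed when $\alpha\neq0$. Hence $u=v+[x=0]$. The sets $A=\{u=0\}$ and $B=\{v=1\}$ therefore partition the nonzero points.

Over $\mathbb F_p$, any function of $a$ has degree at most $mP$. The condition $\beta(\xi_c)=0$ consists of $e$ linear equations in the $b_j$, so its indicator has degree at most $pen$. Since $u=U^{p-1}$,
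$$\deg_pu\le p(pen+mP)=p\,(p/s+P/n)\,k.$$

Over $\mathbb F_q$, the indicator of any particular value of $b$ has degree at most $mR$. If that value is nonzero, then $\beta$ has fewer than $s$ roots. In that case $v$ is a function of fewer than $s$ of the forms $c\cdot\alpha$, and each form has degree at most $k/t$. Summing over the values of $b$ gives
$$\deg_qv\le mR+sqk/t=(R/n+q/s)\,k.$$
It remains to choose $s$ large, and then $n$ large. ■

**Definition.** Let $m,m'>1$ be powers of distinct primes. A *switch of length $N$ with moduli $m,m'$* in $G$ is a family of atoms of one form, indexed by $y,y'\in\{0,1\}^N$, in which each symbol depends on at most one bit. The atom must fail when $(|y|\bmod m,\ |y'|\bmod m')$ is $(0,0)$, and hold when this pair is $(1,0)$ or $(0,1)$.

**LEMMA 2** *For all $M,\rho\geq 1$ there is an $N$ such that any graph with a switch of length $N$, with moduli dividing $M$, has a $(k,c)$-gadget with $k/c>\rho$.*

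**Proof:** Apply Lemma 1 to the two primes, with $\varepsilon<1/(\rho M)$. Lift the polynomial for $1_A$ to the integers and raise it to the power $m$. The result is congruent to $1_A$ modulo $m$. Hence, modulo $m$, $1_A$ is a sum of at most $M2^k$ monomials, with repetitions, each of degree at most $M\varepsilon k$.

Substitute these monomials for the bits of $y$, padding with zeros. Treat $1_B$ and $y'$ in the same way. The pair of residues is now $(0,0)$ at the origin, and is $(1,0)$ or $(0,1)$ elsewhere. This is the required gadget. Only finitely many pairs of primes divide $M$, so one $N$ suffices for all of them. ■

## 5. A positive result

The least common subsumer of a sample represents exactly the atoms that hold throughout the sample, and may be exponentially large. Our algorithm keeps only a linear relaxation of this set of atoms.

The algorithm SpanLearn, with parameter $d$, rejects everything until it receives a first example. Let $\Sigma$ be the set of attribute symbols in that example. Every attribute and primitive of the target must occur in it. From then on the algorithm considers only forms whose chains have length at most $n_t$ and whose primitive, if any, occurs in the first example.

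For $w\in\Sigma^\ell$, let $\phi(w)$ be the vector of bits $[w|_T=a]$, where $|T|\le d$ and $a\in\Sigma^T$. The functions of degree at most $d$ are exactly the linear functions of $\phi(w)$. For a form $\tau$ and a prime $p\le d$, put
$$V_{\tau,p}(G)=\operatorname{span}_{\mathbb F_p}\{\phi(w):w\text{ has form }\tau\text{ and holds in }G\}.$$
The algorithm stores the intersection $H_{\tau,p}$ of the spaces $V_{\tau,p}(G)$ over the examples seen so far. Its hypothesis accepts $G$ if and only if $H_{\tau,p}\subseteq V_{\tau,p}(G)$ for all $\tau$ and $p$.

**THEOREM 2** *For fixed $d$, CoreClassic is efficiently mb-predictable from the examples of degree at most $d$. Whatever the size of the vocabulary, SpanLearn makes at most*
$$1+d\,(n_t+1)(n_t+n_e+1)(1+2n_tn_e)^d$$
*mistakes.*

**Proof:** Let $w$ be an atom of the target, of form $\tau$. It holds in every positive example, so $\phi(w)\in H_{\tau,p}$ for all $p$ at all times. If $w$ fails in $G$, its certificate is a linear function that vanishes on $V_{\tau,p}(G)$ but not at $\phi(w)$. Hence every negative example is rejected.

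Each mistake after the first lowers the dimension of some $H_{\tau,p}$. There are at most $d$ primes and at most $(n_t+1)(n_t+n_e+1)$ forms. Each space has dimension at most $(1+2n_tn_e)^d$. This gives the mistake bound.

It remains to compute $V_{\tau,p}(G)$. The atoms of form $\tau$ that hold in $G$ are recognized by a layered automaton of width $O(n_e^2)$. Its state consists of the current vertex and, for an equality, the endpoint of the first chain. For each state, compute the span of $\phi(w)$ over the prefixes $w$ that reach it. For a fixed symbol $a$ and a fixed length, $\phi(wa)$ is a linear function of $\phi(w)$. The spans in one layer therefore yield those in the next by Gaussian elimination. ■

## 6. A structure theorem

To connect Theorems 1 and 2, we must obtain polynomials from the absence of disjunctions. This section does so for arbitrary functions on product sets.

### 6.1. Recurrent functions

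A *projection* of $f:X\to Q$ is a function $y\mapsto f(z_1(y),\dots,z_\ell(y))$ on a Boolean cube, where each $z_t$ depends on at most one bit of $y$.

**Definition.** The function $f$ is *$k$-recurrent* if every projection $g$ of $f$ on $\{0,1\}^k$ satisfies $g(y)=g(0)$ for some $y\ne0$.

This property passes to projections of $f$, to functions of the value of $f$, and to larger $k$. Since bits may be complemented, any vertex of the cube can play the role of the origin.

**LEMMA 3** *For all $k,t$ there is a $K(k,t)\geq k$ such that every $t$-tuple of $k$-recurrent functions on a common domain is $K(k,t)$-recurrent.*

**Proof:** Let $(g_1,\dots,g_t)$ be a projection of the tuple on $\{0,1\}^K$. Color each nonempty set $S$ of bits by the vector $([g_i(S)=g_i(\emptyset)])_i$. If $K$ is large, the finite unions theorem (Graham et al., 1990) gives $k$ disjoint nonempty sets whose nonempty unions all have one color. Each $g_i$ is $k$-recurrent, so every entry of this color is 1. ■

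We write $M_p$ for the largest power of $p$ dividing $M$. Given $x\in X$ and a set $J$ of coordinates, $X_J$ denotes the set of points that agree with $x$ on $J$.

**THEOREM 3** *For every $k\ge2$ there is an $M$, and for every $k$ and $N$ there is a $D$, with the following property. Let $f:X\to Q$ be $k$-recurrent, where $|Q|=3$, and let $x\in X$. Then at least one of the following holds.*

*(A) For distinct primes $p,q$ dividing $M$, $f$ has a projection $b(|y|,|y'|)$ with $y,y'\in\{0,1\}^N$. The function $b$ has periods $M_p$ and $M_q$ in its two arguments, and both $b(1,0)$ and $b(0,1)$ differ from $b(0,0)$.*

*(B) There are a prime $p\mid M$ and a set $J$ of at most $D$ coordinates such that, for every value $s$ taken by $f$ on $X_J$:*

- *(i) the restriction of $[f=s]$ to $X_J$ has degree at most $D$ over $\mathbb F_p$;*
- *(ii) $f$ has a projection $b(|y|)$ with $y\in\{0,1\}^N$, where $b$ has period $M_p$, $b(0)=f(x)$, and $b(1)=s$.*

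The constants depend on neither the number of coordinates nor the sizes of the sets $\Gamma_t$. We first prove a statement about abelian groups, and then reduce the theorem to it.

### 6.2. The abelian case

Let $F$ be a function on an abelian group. For $h=(h_1,\dots,h_k)$ and $\omega\in\{0,1\}^k$, write $\omega\cdot h=\sum_i\omega_ih_i$. Call $F$ *affinely $k$-recurrent* if for all $x$ and $h$ there is an $\omega\ne0$ with $F(x+\omega\cdot h)=F(x)$. Every function $\omega\mapsto F(x+\omega\cdot h)$, on a cube of any dimension, is then $k$-recurrent, so Lemma 3 applies to such functions.

**PROPOSITION 1** *For every $k\geq 2$ and prime power $p^a$ there is a $d_0(k,p^a)$ with the following property. If $F:\mathbb Z_{p^a}^n\to\{0,1\}$ is affinely $k$-recurrent, then its restriction to $\{0,1\}^n$ has degree at most $d_0$ over $\mathbb F_p$.*

The proof uses four published results. To state them, let $\bar x$ denote the lift of $x\in\mathbb F_p^n$ to $\{0,\dots,p-1\}^n$, and put $e(\theta)=e^{2\pi i\theta}$. For fixed $K$, a *phase* is a map $\mathbb F_p^n\to\mathbb R/\mathbb Z$ that vanishes at 0 and whose $K$-fold additive differences vanish. A *factor* is a list of phases. A function is *measurable* in a factor if it depends only on the values of those phases. The constants in (F3) and (F4) may depend on $p$ and $K$, but not on $n$.

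- **(F1)** For all $r,c,K$ there is an $N$ such that, for every $r$-coloring of the subsets of $\{1,\dots,N\}^c\times\{1,\dots,K\}$, the following holds. There are a nonempty $Y\subseteq\{1,\dots,N\}$ and a set $Z$ disjoint from $Y^c\times\{1,\dots,K\}$ such that $Z$ and all the sets $Z\cup(Y^c\times\{i\})$ have one color. This is the polynomial Hales–Jewett theorem (Bergelson & Leibman, 1999).
- **(F2)** Every phase has the form $R(\bar x)/p^K$ modulo 1, where $R$ is an integer polynomial of degree less than $K$ (Tao & Ziegler, 2012, Lemma 1.7).
- **(F3)** For each $\eta>0$ there is a $C_0$ such that every $F:\mathbb F_p^n\to\{0,1\}$ has a factor $\mathcal B$ of at most $C_0$ phases with $\|F-\mathbb E(F\mid\mathcal B)\|_{U^K}\le\eta$. Here $U^K$ is the Gowers norm. This is the decomposition that follows from the inverse theorem of Tao and Ziegler (2012); see Bhattacharyya et al. (2013).
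- **(F4)** For each $C_0$ and each positive function $\theta$ there is a $C_1$ such that every factor of at most $C_0$ phases is refined by a factor $P_1,\dots,P_C$, with $C\le C_1$, that has the following property. Every integer combination $S(x,h)$ of the functions $P_i(x+\omega\cdot h)$, for $\omega\in\{0,1\}^{2K}$, is either constant or satisfies $|\mathbb E_{x,h}\,e(S)|\le\theta(C)$. This combines the polynomial regularity lemma and the near-orthogonality theorem of Bhattacharyya et al. (2013).

**Proof of Proposition 1:**

*Step 1: recurrence along polynomials.* We claim that for each $c$ there is an $N$ with the following property. If $P:\{0,1\}^N\to\mathbb Z_{p^a}^n$ has degree at most $c$ and $P(0)=0$, then for every $x$ there is a $y\ne0$ with $F(x+P(y))=F(x)$.

Let $K=K(k,2)$. Write $P(y)=\sum_\tau u_\tau y_{\tau_1}\cdots y_{\tau_c}$, where $\tau$ ranges over $c$-tuples of indices. To a set $Z$ as in (F1), assign the vectors $h_i=\sum_{(\tau,i)\in Z}u_\tau$, and color $Z$ by $(F(x+\omega\cdot h))_{\omega\in\{0,1\}^K}$.

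By (F1), there are $h$ and $y\ne0$ such that adding $P(y)$ to any single $h_i$ preserves this color. Every $\omega\ne0$ has some $\omega_i=1$, so
$$F(x+P(y)+\omega\cdot h)=F(x+\omega\cdot h)\qquad\text{for all }\omega\ne0.$$
By Lemma 3, there is an $\omega\ne0$ at which both sides take the values they have at $\omega=0$. This proves the claim.

*Step 2: reduction to $a=1$.* Put $F'(x)=F(\bar x)$ for $x\in\mathbb F_p^n$. Let $E$ be the shift operator on $p$-periodic functions $\mathbb Z\to\mathbb Z_{p^a}$. Since $E^p=1$, the operator $(E-1)^p$ is a multiple of $p$, and so $(E-1)^{pa}=0$. Each $E^j-1$ is a multiple of $E-1$.

By (1), the map $y\mapsto\overline{x+y\cdot h}$ into $\mathbb Z_{p^a}^n$ therefore has degree less than $pa$. Step 1 shows that $F'$ is affinely $k'$-recurrent, where $k'$ depends only on $k$ and $p^a$. Since $F'=F$ on $\{0,1\}^n$, we may assume that $a=1$.

*Step 3: approximation.* Let $K=K(k,2)$. By Lemma 3, two $K$-dimensional cubes whose $F$-values agree away from the origin also agree at the origin. Hence there is a Boolean function $\Phi$ with
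$$F(x)=\Phi\big((F(x+\omega\cdot h))_{\omega\ne0}\big)\qquad\text{for all }x,h.\tag{2}$$
Expand $\Phi$ as a sum of at most $2^{2^K}$ products of indicators. The Gowers–Cauchy–Schwarz inequality then gives $|\mathbb E\,\varphi F|\le2^{2^K}\|\varphi\|_{U^K}$ for every real function $\varphi$.

Take $\mathcal B_0$ from (F3) and put $\varphi=F-\mathbb E(F\mid\mathcal B_0)$. Then $\|\varphi\|_2^2=\mathbb E\,\varphi F\le2^{2^K}\eta$. Choose $\eta$ small in terms of $K$, and round $\mathbb E(F\mid\mathcal B_0)$ to 0 or 1. This gives a $\mathcal B_0$-measurable Boolean function $g$ with $\Pr(g\ne F)\le2^{-K}/4$. Define
$$\psi(x)=\mathbb E_h\,\Phi\big((g(x+\omega\cdot h))_{\omega\neq0}\big).$$
For $\omega\ne0$ the point $x+\omega\cdot h$ is uniformly distributed. Thus (2) gives $|\psi(x)-F(x)|\le1/4$ for every $x$.

*Step 4: exactness.* Use (F4) to refine $\mathcal B_0$ to $\mathcal B=(P_1,\dots,P_C)$, with $\theta$ chosen below. Expand the integrand of $\psi$ in characters of the values $P_i(x+\omega\cdot h)$. This writes $\psi$ as a combination of at most $T=p^{KC2^K}$ functions
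$$\psi_S(x)=\mathbb E_h\,e(S(x,h)),$$
with coefficients of modulus at most 1. Each $S$ is an integer combination of the $P_i(x+\omega\cdot h)$.

We have $\|\psi_S\|_2^2=\mathbb E_{x,h,h'}\,e(S(x,h)-S(x,h'))$. By (F4), either this is at most $\theta(C)$, or $S(x,h)-S(x,h')$ is constant. In the second case the constant is zero, so $\psi_S(x)=e(S(x,0))$ is $\mathcal B$-measurable.

Thus $\psi$ is within $T\sqrt{\theta(C)}$ of a $\mathcal B$-measurable function in $L^2$. Rounding the real part of that function gives a $\mathcal B$-measurable Boolean function $g'$ with
$$\Pr(g'\ne F)\le16\,T^2\theta(C).\tag{3}$$

Let $R_i$ be the integer polynomial that (F2) gives for $P_i$. By Lucas's theorem, $g'$ is an $\mathbb F_p$-combination of products $\prod_i\binom{R_i(\bar x)}{j_i}$ with $j_i<p^K$. Each product is an integer-valued rational polynomial of degree at most $d_1=CKp^K$. By (1), $\deg_pg'\le d_1$.

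The ordinary polynomial degree of $g'$ is then at most $pd_1$, so its alternating sum over any cube of dimension $pd_1+1$ vanishes. A Boolean function whose value at one vertex differs from all the others has alternating sum $\pm1$. Hence $g'$ is affinely $(pd_1+1)$-recurrent.

Let $K'=K(\max(k,pd_1+1),2)$, and suppose that $F(x)\ne g'(x)$ for some $x$. By Lemma 3, every $K'$-dimensional cube based at $x$ has another vertex at which $F$ and $g'$ differ. Averaging over the cubes gives $\Pr(g'\ne F)\ge2^{-K'}$.

Both $T$ and $K'$ depend only on $k$, $p$, and $C$. We may therefore choose $\theta$ in advance so that this contradicts (3). Hence $F=g'$, and $\deg_pF\le C_1Kp^K$. ■

### 6.3. The general case

**Proof of Theorem 3:** Put
$$K=K(k,2),\qquad M=(3^K)!,\qquad d=k\max_{p\mid M}d_0(k,M_p),\qquad r=K(k,2^{d+1})+d.$$
A *feature* of a $Q$-valued function $g$ is a property of one of two types:

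- $g$ takes the value $s$, where $s\in Q$;
- $\deg_p[g=s]>d$, where $s\in Q$ and $p\mid M$.

Let $\nu$ be the number of possible features, and put $\sigma=\nu r$. Fixing coordinates cannot create a feature.

*Step 1: features have small witnesses.* Suppose that $f$ has a feature on $X_J$. We claim that there is a $z\in X_J$, with $|\operatorname{supp}z|\le r$, such that $f$ has that feature on the Boolean cube $\{z^S:S\subseteq\operatorname{supp}z\}$.

For a value $s$, choose $z\in X_J$ with $f(z)=s$ and smallest support. If the support had $k$ or more elements, recurrence would let us reset some of them without changing the value.

For a degree, use (1) to choose $z\in X_J$ and $T\subseteq\operatorname{supp}z$ with $|T|=d+1$ and $\Delta_T[f=s](z)\ne0$ in $\mathbb F_p$. Again take the support as small as possible. This difference is determined by $2^{d+1}$ values of $f$. If $\operatorname{supp}z\setminus T$ had $K(k,2^{d+1})$ or more elements, Lemma 3 would let us reset some of them while preserving all these values. This proves the claim.

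*Step 2: many disjoint witnesses.* Fix $m$ and begin with $J=\emptyset$. As long as fixing at most $\sigma m$ further coordinates to their values in $x$ destroys a feature, add those coordinates to $J$. This process stops with $|J|\le\nu\sigma m$. Let $\Psi$ be the set of features of $f$ on $X_J$.

Now apply Step 1 repeatedly, each time also fixing the coordinates of the previous witnesses. We obtain $m$ witnesses for each feature in $\Psi$, all with disjoint supports. Group them into $m$ blocks, with one witness for each feature in every block.

Let $A=\{0,1\}^\sigma$, and call its zero element the *blank*. After padding the blocks with unused bits, we have a projection $A^m\to Q$ of $f$. It equals $f(x)$ when all blocks are blank. On each single block, with the others blank, it has every feature in $\Psi$.

*Step 3: a limit.* Suppose that the theorem fails for some $N$. For each $m$, take a counterexample $(f_m,x_m)$ for $D=\max(d,\nu\sigma m)$ and apply Step 2. Passing to a subsequence, we may assume that $f_m(x_m)$ and $\Psi$ do not depend on $m$.

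Color a set of $j$ blocks by the function $A^j\to Q$ that results from making the other blocks blank. For any $n$ and all large $m$, Ramsey's theorem gives $n$ blocks among which this color depends only on $j$. This defines a function on the words over $A$ of length at most $n$, and deleting a blank does not change its value. König's lemma now yields a function $L:A^*\to Q$ with three properties.

- Inserting or deleting blanks does not change $L$, and $L$ of the empty word is $f_m(x_m)$.
- For each $n$, the restriction of $L$ to $A^n=\{0,1\}^{\sigma n}$ is a projection of some $f_m$.
- The restriction of $L$ to $A$ has every feature in $\Psi$.

In particular, each of these restrictions is $k$-recurrent, and none satisfies (A).

*Step 4: a nilpotent group.* Identify two words $u,u'$ if $L(vuw)=L(vu'w)$ for all $v,w$. The classes form a monoid $\mathbb G$, and $L$ is well defined on $\mathbb G$.

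Fix words $v,u,w$ and let $a_n=L(vu^nw)$. Each function $y\mapsto a_{n+|y|}$ is a projection of $L$, since a bit can switch a copy of $u$ to blanks. Apply Lemma 3 to two such functions on $\{0,1\}^K$, first at the origin and then at the opposite vertex. It shows that the windows $(a_n,\dots,a_{n+K-1})$ at $n$ and $n'$ are equal if and only if the windows at $n+1$ and $n'+1$ are equal.

There are at most $3^K$ windows, so $a_n$ is purely periodic with period at most $3^K$. Hence $u^M=1$ in $\mathbb G$. Thus $\mathbb G$ is a group whose exponent divides $M$.

Call a map $\{0,1\}^j\to\mathbb G$ *programmable* if it sends $y$ to the class of a word each of whose bits is a constant or a fixed bit of $y$. The programmable maps form a group under pointwise multiplication, because inverses are positive powers. Recurrence, applied in every context $v,w$, gives the following principle.

> $(*)$ If $j\ge k$ and a programmable map equals 1 everywhere except possibly at $(1,\dots,1)$, then it equals 1 there too.

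Apply $(*)$ to the iterated commutator of $g_1^{y_1},\dots,g_k^{y_k}$. It shows that $\mathbb G$ is nilpotent. Since $\mathbb G$ is also finitely generated and has finite exponent, it is finite. It is therefore the direct product of its Sylow subgroups $\mathbb G_p$.

*Step 5: only one prime occurs.* Call $g\in\mathbb G$ *$p$-sensitive* if $L$ is not constant on $g\mathbb G_p$. No element is sensitive for two distinct primes $p,q$. Otherwise there would be $u\in\mathbb G_p$ and $v\in\mathbb G_q$ for which $b(i,j)=L(gu^iv^j)$ satisfies (A).

Suppose that $g$ is $p$-sensitive. Then so is every element of $g\mathbb G_p$. Hence $L(guv)=L(gu)$ for all $u\in\mathbb G_p$ and $v\in\mathbb G_q$ with $q\ne p$. It follows that $gv$ is again $p$-sensitive. Repeating this for each of the other primes shows that $L$ depends only on the $\mathbb G_p$-component of its argument.

By the definition of $\mathbb G$, this means that $\mathbb G=\mathbb G_p$. If no element is sensitive, then $\mathbb G$ is trivial, and we take $p=2$. In either case the exponent of $\mathbb G$ divides $M_p$.

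*Step 6: the degree is small.* Identify the letters of $A$ with subsets $S\subseteq\{1,\dots,\sigma\}$, and let $g_S\in\mathbb G$ be the class of the letter $S$. Order the nonempty subsets linearly, in a way that extends inclusion. Define elements $\gamma_T$ recursively by
$$g_S=\prod_{\emptyset\ne T\subseteq S}\gamma_T,$$
with all products taken in this order.

Put $\chi_T(Y)=\gamma_T$ if $T\subseteq Y$, and $\chi_T(Y)=1$ otherwise. The map $Y\mapsto g_{Y\cap S}$ is programmable, and it equals $\prod_{\emptyset\neq T\subseteq S}\chi_T$. By induction on $S$, every $\chi_S$ is programmable. Applying $(*)$ to $\chi_T$ on the subsets of $T$ shows that $\gamma_T=1$ whenever $|T|\ge k$.

For $s\in Q$ define
$$F(\mu)=\Big[\,L\Big(\prod_{0<|T|<k}\gamma_T^{\mu_T}\Big)=s\,\Big],\qquad\mu_T\in\mathbb Z_{M_p}.$$
On any cube $\mu+\omega\cdot h$, the product is a programmable function of $\omega$. Thus $F$ is affinely $k$-recurrent, and Proposition 1 applies.

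The value $[L(S)=s]$ is obtained from $F$ by substituting $\mu_T=[T\subseteq S]$. Each of these arguments depends on fewer than $k$ bits of $S$. Hence $[L=s]$ has degree at most $d$ over $\mathbb F_p$ on $A$.

*Conclusion.* Choose $m$ such that $L$ on $A^N$ is a projection of $f_m$, and let $J$ be the set found for $f_m$ in Step 2. By Step 6, $\Psi$ contains no degree feature for the prime $p$. This gives (B)(i).

If $f_m$ takes the value $s$ on $X_J$, then $L(a)=s$ for some letter $a$. The function $b(n)=L(a^n)$ then gives (B)(ii). So $(f_m,x_m)$ is not a counterexample, a contradiction. ■

## 7. The boundary of learnability

### 7.1. The main result

We first show that certificates pass from a world to its descriptions. In a world every chain can be followed, and so has an endpoint.

**LEMMA 4** *Suppose that a world $W$ has the following two properties, where each function has degree at most $d$ over some $\mathbb F_p$ with $p\le d$.*

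- *(E) For every chain $u$, some function is nonzero at $u$ and zero at all chains of the same length with a different endpoint.*
- *(S) For all chains $u,v$ with different endpoints, some function is nonzero at $(u,v)$ and zero at all pairs of the same lengths with a common endpoint.*

*Then every $\{W\}$-example has degree at most $d+1$.*

**Proof:** Let $G$ be obtained using the renaming $h$, and extend $h$ arbitrarily to the alphabet under consideration. A chain $z$ that can be followed in $G$ ends where $h(z)$ ends in $W$. Composing a function with $h$ does not raise its degree.

An atom can fail for three reasons.

- A chain has a prefix $ua$ such that $u$ can be followed but its endpoint has no $a$-edge. Take the function from (E) for $h(u)$, and multiply it by the indicator that the next symbol is $a$. Wherever this product is nonzero, the chain cannot be followed.
- The endpoint of $u$ lacks the required primitive. Use (E) for $h(u)$.
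- The endpoints of $u$ and $v$ differ. Use (S) for $h(u)$ and $h(v)$.

In each case we obtain a $(d+1)$-certificate. ■

**THEOREM 4** *For every set $\mathcal W$ of worlds, the following are equivalent.*

1. *The $\mathcal W$-examples have bounded degree.*
2. *CoreClassic is efficiently mb-predictable from the $\mathcal W$-examples.*
3. *CoreClassic is mb-predictable from the $\mathcal W$-examples, with no limit on running time.*
4. *The $\mathcal W$-examples do not have cheap disjunctions.*

*Under the junta hypothesis, these conditions are also equivalent to polynomial predictability from the $\mathcal W$-examples.*

**Proof:** Theorem 2 shows that (1) implies (2), which implies (3). Theorem 1 shows that (3) implies (4). Polynomial predictability follows from (2), and under the junta hypothesis it implies (4). It remains to derive (1) from (4).

Let $\rho\geq1$ bound the ratio of every gadget, and fix an integer $k>\rho$. For $W\in\mathcal W$ and any length, the function that sends a chain to its endpoint is $k$-recurrent. Otherwise some projection would take its value at the origin nowhere else. Labeling all the other vertices of $W$ with a primitive would then give a $(k,1)$-gadget.

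Take $M$ from Theorem 3, then $N$ from Lemma 2, and then $D$ from Theorem 3. No $\mathcal W$-example has a switch of length $N$ with moduli dividing $M$.

We apply Theorem 3 to endpoint functions after merging the vertices of $W$ into at most three classes. Alternative (A) never holds, since labeling the vertices outside the class $b(0,0)$ would give a switch. So (B) always holds.

To prove (E), let $u$ end at $s$, and use the classes $\{s\}$ and its complement. Applying (B) at $u$ gives a prime $p$ and a set $X_J$. The function
$$I(z)=[z\in X_J]\cdot[z\text{ ends at }s]$$
has degree at most $2D$ over $\mathbb F_p$, and is as required.

To prove (S), let $u$ and $v$ end at $s\ne s'$. Use the classes $\{s\}$, $\{s'\}$, and the remainder. At $u$ we obtain a prime $p$, a set $X_J$, and the function $I$ defined above. At $v$ we obtain a prime $q$, a set $X'_{J'}$, and the corresponding function $I'$ for $s'$. There are three favorable cases.

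- If $p=q$, use $I(z)\,I'(z')$.
- If no chain in $X'_{J'}$ ends at $s$, use $I(z)\,[z'\in X'_{J'}]$ over $\mathbb F_p$.
- If no chain in $X_J$ ends at $s'$, use $[z\in X_J]\,I'(z')$ over $\mathbb F_q$.

Suppose that none of these applies. Then (B)(ii) gives a family of chains $z(y)$ that end at $s$ when $|y|\equiv0$, and at $s'$ when $|y|\equiv1$, modulo $M_p$. It also gives a family $z'(y')$ that end at $s'$ when $|y'|\equiv0$, and at $s$ when $|y'|\equiv1$, modulo $M_q$. The atoms (**SAME-AS** $z(y)$ $z'(y')$) form a switch, which is impossible.

By Lemma 4, every $\mathcal W$-example has degree at most $\max(4D,M)+1$. ■

**Example:** Consider the world $\mathbb Z_m$, for $m\geq2$, with two attributes that add 0 and 1. If $m$ is a power of $p$, Lucas's theorem shows that each endpoint indicator has degree less than $m$ over $\mathbb F_p$, so Lemma 4 applies. If distinct primes $p,q$ divide $m$, then chains that add $(m/p)|y|+(m/q)|y'|$ give a switch when the nonzero vertices are labeled. CoreClassic is thus mb-predictable from the descriptions of this world exactly when $m$ is a prime power. □

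**Example:** Fix $j$ and a prime $p$. Consider worlds that remember the last $j$ symbols, together with the sum modulo $p$ of an arbitrary function of each window of $j+1$ symbols. Their endpoint indicators have degree at most $j+(p-1)(j+1)$, so SpanLearn succeeds. These worlds are cyclic and have unbounded size, and the least common subsumer of $m$ examples can have $p^m$ vertices. □

**Example:** In the first construction of Cohen and Hirsh's Theorem 3, the fate of a binary chain is determined by its length and three of its symbols. Fixing at most six symbols therefore certifies any failure, and the examples have degree at most 6. The difficulty in that construction lies entirely in writing the hypothesis as a description. □

### 7.2. Restrictions on the underlying graph

For restrictions on the underlying directed graph alone, the boundary has an explicit combinatorial form. Let $\mathcal D$ be any set of finite rooted digraphs. Let $\mathcal K(\mathcal D)$ consist of the concept graphs that become a rooted subgraph of a member of $\mathcal D$ when labels and edge multiplicities are forgotten.

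Consider a walk $v_0,\dots,v_\ell$ from the root of a digraph. Let $B_j$ be the set of vertices $b_j$ that begin a walk $b_j,\dots,b_\ell$ with $b_i\ne v_i$ for all $j\le i\le\ell$. Call a time $t$ an *exit* of the original walk if $v_{t-1}$ has an arc into $B_t$.

**THEOREM 5** *If the walks in members of $\mathcal D$ have boundedly many exits, then $\mathcal K(\mathcal D)$ has bounded degree. Otherwise it has cheap disjunctions.*

**Proof:** Suppose that no walk has more than $k$ exits. Let a chain $u$ trace a walk in an example. Let $z$ be a chain of the same length that can be followed and agrees with $u$ at the exits. Then $z$ ends where $u$ does, because its last departure from the walk would otherwise be an exit. Fixing the symbols at the exits thus certifies each of the three kinds of failure in Lemma 4. The degree is at most $2k+2$.

Conversely, take a walk with exits $t_1,\dots,t_k$. For each time $t$, introduce a symbol $a_t$ that sends $v_{t-1}$ to $v_t$ and sends $B_{t-1}$ into $B_t$. For each exit $t$, introduce a symbol $a_t'$ that sends both $v_{t-1}$ and $B_{t-1}$ into $B_t$. Label the vertices of $B_\ell$.

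In the chain $a_1\cdots a_\ell$, replace $a_{t_i}$ by $a'_{t_i}$ whenever $y_i=1$. The resulting chain ends in $B_\ell$ exactly when $y\ne0$. This is a $(k,1)$-gadget. ■

### 7.3. Other conjunctive languages

Theorem 3 does not mention graphs, and the classification extends beyond description logics. Let $\Gamma$ be a finite set, and let $\mathcal F$ be any set of predicates on $\Gamma$, of any arities. An *$\mathcal F$-conjunction* is a conjunction of constraints $f(x_{i_1},\dots,x_{i_\ell})$ with $f\in\mathcal F$. Its examples are the points of $\Gamma^n$.

Say that $\mathcal F$ has *bounded degree* if there is a $d$ with the following property. Whenever $f\in\mathcal F$ and $f(w)=0$, some function of degree at most $d$ over a field $\mathbb F_p$ with $p\le d$ is nonzero at $w$ and zero on $f^{-1}(1)$.

**THEOREM 6** *Let $\mathcal F$ be closed under negation. If $\mathcal F$ has bounded degree, then $\mathcal F$-conjunctions are efficiently mb-predictable. Otherwise they are not mb-predictable, and under the junta hypothesis they are not polynomially predictable.*

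**Proof:** Suppose that the degree is at most $d$. Accept $x$ if, for every prime $p\le d$, the vector $\phi(x)$ lies in the $\mathbb F_p$-span of the vectors of the examples seen so far. The certificate of a violated constraint shows that no negative example is accepted. Each mistake raises a dimension, so there are $O(n^d)$ mistakes.

For the converse, define gadgets and switches using the predicates of $\mathcal F$ in place of atoms. If there are cheap disjunctions, the proof of Theorem 1 applies, with the symbols $(t,\lambda)$ serving as variables.

If there are none, closure under negation makes every member of $\mathcal F$ $k$-recurrent for one $k$. Together with Lemma 2, it also excludes alternative (A) of Theorem 3. Applying (B) at $w$ gives the certificate $[z\in X_J]\,[f(z)=0]$, so $\mathcal F$ has bounded degree. ■

## 8. Related work

### 8.1. Learnability results

Positive results for learning first-order concepts from examples alone have generally concerned particular restrictions. These include few paths (Cohen & Hirsh, 1994), constant depth (Džeroski et al., 1992), and special background structures (Horváth & Turán, 2001). The negative results of Cohen (1998) and ten Cate et al. (2024) likewise concern particular classes. Recent work on bounded fitting obtains sample bounds for expressive description logics without polynomial running time (Funk et al., 2026).

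The closest classifications fix a finite algebraic object. Idziak et al. (2010) and Chen and Valeriote (2019) study the learnability of relations definable by conjunctive queries over a fixed finite structure. Gavaldà, Tesson, and Thérien (2006) study expressions and programs over a fixed finite monoid, in models with queries. In those settings, closure under existential quantification or composition supplies an algebra from the start. Theorems 4 and 6 assume neither kind of closure, and an algebra appears only in the limit taken in Section 6.3.

### 8.2. Techniques

Learning by linear closure goes back at least to Helmbold, Sloan, and Warmuth (1992). Jansen and Pieterse (2019) use low-degree polynomials to remove redundant constraints. They also obtain a lower bound for composite moduli from the polynomials of Barrington, Beigel, and Rudich. Sections 4 and 5 build on these ideas.

The use of commutators to compute conjunctions is familiar from Barrington (1989). The limitations of nilpotent groups were established by Barrington, Straubing, and Thérien (1990), and Ramsey arguments for making programs uniform appear in Barrington and Straubing (1995). The factorization in Step 6 is of the classical Hall–Petresco type.

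Our notion of recurrence is a finite analog of $\mathrm{IP}^*_r$-recurrence. Bergelson and Leibman (2018) used that notion to characterize nilsystems, and related it to its polynomial version. Passing from approximate to exact polynomial structure by self-correction follows Green and Tao (2009) and Kaufman and Lovett (2008). Bhattacharyya and Gopi (2017) applied Gowers norms to affine-invariant families with local correction rules.

## 9. Concluding remarks

For descriptions of any family of finite worlds, learning CoreClassic from positive examples has only two outcomes. Either linear algebra over finitely many prime fields succeeds in polynomial time, or no algorithm has a polynomial mistake bound. Under the junta hypothesis, negative examples do not move this boundary.

The classification has limits. It does not cover restrictions that bound the vocabulary or count parallel edges, since these are not preserved by renaming. Cohen and Hirsh's bound on the number of paths is one such restriction, and their positive result is incomparable with Theorem 2. The hypotheses of SpanLearn are not descriptions, and we have not classified learning by descriptions. Finally, Theorem 3 gives no useful numerical bound on the degree, although the degree is small in the examples above. It would be valuable to know how closely the degree of a class determines the exponent of its best mistake bound.

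## Notes

1. All known algorithms take time $n^{\Omega(k)}$, even for the uniform distribution; see Mossel et al. (2004). Vardi (2026) derives related lower bounds for growing $k$ from lattice assumptions. Those bounds do not cover fixed $k$.
2. We take this test as the definition of a positive example. Its relation to the model-theoretic semantics depends on whether attributes may be undefined; see Küsters and Borgida (2001). We treat all roles as attributes, but Theorem 2 does not use this convention.

## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, 2(4):319–342.

Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38(1):150–164.

Barrington, D. A. M., Beigel, R., & Rudich, S. (1994). Representing Boolean functions as polynomials modulo composite numbers. *Computational Complexity*, 4:367–382.

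Barrington, D. A. M. & Straubing, H. (1995). Superlinear lower bounds for bounded-width branching programs. *Journal of Computer and System Sciences*, 50(3):374–381.

Barrington, D. A. M., Straubing, H., & Thérien, D. (1990). Non-uniform automata over groups. *Information and Computation*, 89(2):109–132.

Bergelson, V. & Leibman, A. (1999). Set-polynomials and polynomial extension of the Hales–Jewett theorem. *Annals of Mathematics*, 150:33–75.

Bergelson, V. & Leibman, A. (2018). IP$^*_r$-recurrence and nilsystems. *Advances in Mathematics*, 339:642–656.

Bhattacharyya, A., Fischer, E., Hatami, H., Hatami, P., & Lovett, S. (2013). Every locally characterized affine-invariant property is testable. In *45th Annual Symposium on the Theory of Computing*. Full version, arXiv:1212.3849.

Bhattacharyya, A. & Gopi, S. (2017). Lower bounds for constant query affine-invariant LCCs and LTCs. *ACM Transactions on Computation Theory*, 9(2).

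ten Cate, B., Funk, M., Jung, J. C., & Lutz, C. (2024). On the non-efficient PAC learnability of conjunctive queries. *Information Processing Letters*, 183:106431.

Chen, H. & Valeriote, M. (2019). Learnability of solutions to conjunctive queries. *Journal of Machine Learning Research*, 20.

Cohen, W. W. (1998). Hardness results for learning first-order representations and programming by demonstration. *Machine Learning*, 30(1):57–87.

Cohen, W. W. & Hirsh, H. (1994). The learnability of description logics with equality constraints. *Machine Learning*, 17:169–199.

Džeroski, S., Muggleton, S., & Russell, S. (1992). Pac-learnability of determinate logic programs. In *Proceedings of the 1992 Workshop on Computational Learning Theory* (pp. 128–135).

Frazier, M. & Pitt, L. (1996). CLASSIC learning. *Machine Learning*, 25:151–193.

Funk, M., Jung, J. C., & Voellmer, T. (2026). Bounded fitting for expressive description logics. arXiv:2605.07452.

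Gavaldà, R., Tesson, P., & Thérien, D. (2006). Learning expressions and programs over monoids. *Information and Computation*, 204(2):177–209.

Graham, R. L., Rothschild, B. L., & Spencer, J. H. (1990). *Ramsey Theory*, second edition. Wiley.

Green, B. & Tao, T. (2009). The distribution of polynomials over finite fields, with applications to the Gowers norms. *Contributions to Discrete Mathematics*, 4(2):1–36.

Helmbold, D., Sloan, R., & Warmuth, M. (1992). Learning integer lattices. *SIAM Journal on Computing*, 21(2):240–266.

Horváth, T. & Turán, G. (2001). Learning logic programs with structured background knowledge. *Artificial Intelligence*, 128:31–97.

Idziak, P., Marković, P., McKenzie, R., Valeriote, M., & Willard, R. (2010). Tractability and learnability arising from algebras with few subpowers. *SIAM Journal on Computing*, 39(7):3023–3037.

Jansen, B. M. P. & Pieterse, A. (2019). Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Transactions on Computation Theory*, 11(4).

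Kaufman, T. & Lovett, S. (2008). Worst case to average case reductions for polynomials. In *49th Annual Symposium on Foundations of Computer Science*.

Küsters, R. & Borgida, A. (2001). What's in an attribute? Consequences for the least common subsumer. *Journal of Artificial Intelligence Research*, 14:167–203.

Mossel, E., O'Donnell, R., & Servedio, R. (2004). Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences*, 69(3):421–434.

Pitt, L. & Warmuth, M. (1990). Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41:430–467.

Tao, T. & Ziegler, T. (2012). The inverse conjecture for the Gowers norm over finite fields in low characteristic. *Annals of Combinatorics*, 16:121–188.

Vardi, G. (2026). Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514.
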